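# Exact 0–1 Loss Linear Classification Has Smoothed Complexity $n+\sigma^{-d}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A halfspace with the fewest training errors on $n$ points in $\mathbb R^d$ can be found in $O(n^d)$ time, which is believed to be optimal in the worst case. We ask how much of this cost remains when an arbitrary labeled sample in the unit ball is perturbed by Gaussian noise of standard deviation $\sigma$, where $\sigma$ may vanish polynomially in $n$. For every fixed $d$, we find an exact minimizer, with high probability, in time $(n+\sigma^{-d})^{1+o(1)}$. Under the hyperclique hypothesis, the exponent $d$ cannot be lowered for any $d\ge7$. In these dimensions, $\sigma=n^{-1/d}$ is therefore the threshold for almost linear time. The main step is an isolation theorem: however the unperturbed points are clustered, very few reference solutions suffice to predict the errors of all near-optimal halfspaces.

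## I. Introduction

Minimizing the number of misclassified samples over halfspaces is the basic instance of empirical risk minimization. It is also the computational problem behind the maximum score estimator [1]. Enumerating an arrangement solves it in $O(n^d)$ time [2], and the exponent is optimal under the affine degeneracy conjecture [3].

However, the hard instances of [3] rely on extremely narrow gaps between oppositely labeled points, and a little noise destroys these gaps. Smoothed analysis [4] asks for the cost after such noise, as a function of both the sample size and the noise level $\sigma$. The answer is not evident here. A perturbed sample still has $\Theta(n^d)$ dichotomies, and the best one depends on the positions of individual points at scales far below $\sigma$. Searching a grid of resolution $\sigma$ does not find it.

In this paper, we show that the exact optimum nevertheless costs little more than reading the sample and listing that grid. There are two results.

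- **Upper bound (Theorem 9).** For every fixed $d$ and every $\sigma\in(0,1]$, an exact minimizer can be found with probability $1-o(1)$ in time $(n+\sigma^{-d})^{1+o(1)}$. No assumption is made on the labels, the margin or the uniqueness of the optimum.
- **Lower bound (Theorem 10).** Under the hyperclique hypothesis, time $\sigma^{-d+o(1)}$ is necessary when $n=\Theta(\sigma^{-p})$, for every $6\le p<d$.

Because the two terms are added, the running time stays almost linear down to $\sigma=n^{-1/d}$. To achieve this, we cannot afford a pass over the samples for each promising grid cell, since an adversary can make polynomially many cells almost tied.

Section II sets up the problem, and §III develops the screening regions and the isolation theorem. Section IV gives the algorithm and discusses earlier work. Section V gives the lower bound, and §VI concludes. All proofs are in the Appendix.

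**Notation.** The dimension $d\ge2$ is fixed, and the constants in $C$ and $O(\cdot)$ depend only on $d$. We put $N=n+1/\sigma$ and assume that $N$ exceeds a large constant, since enumeration handles the remaining cases. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$, uniformly in all other variables. The letter $\gamma$ denotes a standard Gaussian variable. We use the parameters
$$\ell=\lceil\log^2N\rceil,\quad J=\Big\lceil\sqrt{\log N/\log\log N}\Big\rceil,\quad \theta=\ell^{-3J-10},\quad \Gamma=e^{\sqrt{\log N\log\log N}}.$$
They satisfy $\Gamma^6\le1/\theta\le\Gamma^{O(1)}=N^{o(1)}$.

## II. Linear Classification with the 0–1 Loss

An adversary fixes points $\bar x_1,\dots,\bar x_n$ in the unit ball and labels $y_i\in\{-1,+1\}$. The algorithm receives $\sigma\in(0,1]$, the labels, and independent points $x_i\sim\mathcal N(\bar x_i,\sigma^2I)$. It does not receive the $\bar x_i$. Minimizing the number of errors is the same as maximizing the *score* $\sum_iy_i\mathbf 1\{x_i\in H\}$ over open halfspaces $H$. We count operations on a real RAM with square roots.

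Except with negligible probability, all $\|x_i\|_1\le\ell/2$. Every dichotomy is then realized by a halfspace
$$\{x:\ \pm x_k<w^\top x_{-k}+\ell b\},\qquad v=(w,b)\in K:=[-1,1]^d,$$
where $x_{-k}$ omits the $k$th coordinate. We treat the $2d$ choices of coordinate and sign separately and keep the best answer.

Fix one choice, and condition on vectors $x_{i,-k}$ with $\|x_{i,-k}\|_1\le\ell/2$. Put
$$A=\ell^2/\sigma,\qquad a_i=A\,(x_{i,-k}/\ell,\,1),\qquad t_i=\pm Ax_{ik}/\ell.$$
The problem becomes
$$S^*=\max_{v\in K}S(v),\qquad S(v)=\sum_iy_i\mathbf 1\{r_i(v)>0\},\qquad r_i(v)=a_i^\top v-t_i. \tag{1}$$
The $a_i$ are now fixed, with $\|a_i\|_1\le3A/2$. The $t_i$ are independent Gaussians with standard deviation $\ell$ and unknown means $|\bar t_i|\le A/\ell$.

For the analysis, let $V=K\cap\eta\mathbb Z^d$ with $\eta=1/\lceil N^4\rceil$. We write $\tilde v$ for a point of $V$ nearest to $v$.

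## III. Screening with Reference Solutions

### A. Basic idea

We split the score as $S=\mu+Z$, where $\mu$ is smooth and $Z$ is almost centered. We then proceed in three steps.

**(Step 1)** Tabulate $\mu$ on all of $K$ with fast Fourier transforms.

**(Step 2)** Evaluate $S$ exactly at a *reference solution* $c$. This predicts $S$ on a whole region where $Z$ is close to $Z(c)$. The region may be disconnected and may meet many grid cells.

**(Step 3)** Cover the near-optimal parameters by such regions, discard the parameters with poor predictions, and repeat with greater accuracy. In the last regions almost every sample can be screened out, and enumeration finishes the search.

The cost depends on the number of reference solutions, which we bound in §III-D.

### B. The smoothed score

Let $\beta=\theta/\ell$ and $\omega_0=2\ell/\beta$, and define
$$\kappa(x)=\frac{\sin\omega_0x}{\pi x}e^{-x^2/2\beta^2},\qquad \Phi(x)=\int_{-\infty}^x\kappa,\qquad \Lambda(x)=\mathbb Ee^{-|x+\gamma|}.$$
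We set $\mu(v)=\sum_iy_i\Phi(r_i(v))$ and $Z=S-\mu$. The function $\Lambda$ is within a factor $3$ of $e^{-|x|}$.

Let $L$ be a power of two in $[3A\omega_0,6A\omega_0]$, so that $L=\sigma^{-1}\Gamma^{O(1)}$. Partition $K$ into *cubes* $Q$ of side $1/L$, each with a designated corner $v_Q$. Every $r_i$ varies by at most $1/(2\omega_0)\le1/2$ on a cube.

**Lemma 1 (Tables).** *Let $F\in\{\Phi,\Lambda\}$, and suppose $|z_i|\le1$ and $|t_i|\le A/2$ for all $i$. In $(n+L^d)\ell^{O(1)}$ operations one can compute, for every cube, a polynomial of degree at most $\ell$ that differs negligibly from $\sum_iz_iF(r_i(v))$ on that cube.*

We write $\tilde\mu$ for the resulting piecewise polynomial approximation of $\mu$.

Only samples near the decision boundary contribute appreciably to $Z$. We measure nearness by $\hat\pi_i(v)=e^{-|r_i(v)|}$ and its mean $\pi_i(v)=\mathbb E\hat\pi_i(v)$. Define
$$g(v,v')=\sum_i\pi_i(v)\min\{|a_i^\top(v'-v)|,\theta\},\qquad \rho(v,v')=g(v,v')+g(v',v).$$
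Let $\hat g$ be the observable version of $g$, with $\hat\pi_i$ in place of $\pi_i$.

**Lemma 2 (Good event).** *Except with negligible probability, all $|t_i|\le A/2$ and the following hold for all $v,v'\in K$:*

1. $g(v,v')/2-2\ell\le\hat g(v,v')\le2g(v,v')+2\ell$;
2. $\#\{i:|r_i(v)|\le\min\{|a_i^\top(v'-v)|,\theta\}\}\le C(g(v,v')+\ell)$;
3. $|Z(v)-Z(v')|\le\ell^3\sqrt{\rho(v,v')+1}$;
4. $|S(v)-S(\tilde v)|\le2\ell$.

We call this event $\mathcal E$.

### C. Regions around a reference solution

The sublevel sets of $\hat g(c,\cdot)$ need not be convex. The next lemma encloses them in a parallelotope at a logarithmic loss.

**Lemma 3.** *Given weights $p_i\in[0,1]$ and $s\ge1$, one can compute in $O(n\log N)$ operations a parallelotope $P$ that contains every $u\in[-2,2]^d$ with $\sum_ip_i\min\{|a_i^\top u|,\theta\}\le s$, and that satisfies*
$$\sum_ip_i\min\Big\{\max_{u\in P}|a_i^\top u|,\ \theta\Big\}=O(s\log N).$$

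Given $c\in K$ and $s\ge\ell$, apply Lemma 3 with $p_i=\hat\pi_i(c)$ and parameter $4s$. Put $\Pi=K\cap(c+P)$ and $\lambda_i=\max_{v\in\Pi}|a_i^\top(v-c)|$. Then
$$\sum_i\hat\pi_i(c)\min\{\lambda_i,\theta\}\le\ell s. \tag{2}$$
Call sample $i$ *wide* if $\lambda_i>\theta$ and *narrow* otherwise, and let $W$ be the set of wide samples. Lemma 1 gives values $m(Q)$ that differ negligibly from $\sum_{i\in W}\Lambda(r_i(v_Q))$. The *region* of $c$ at scale $s$ is
$$\Theta(c,s)=\Pi\cap\bigcup\{Q:\ \theta\,m(Q)\le16\ell s\}.$$
On this region we predict the score by $\hat S_c(v)=S(c)+\tilde\mu(v)-\tilde\mu(c)$.

**Lemma 4 (Region test).** *On $\mathcal E$, the region $\Theta(c,s)$ contains every $v\in K$ with $\rho(c,v)\le s$. Every $v\in\Theta(c,s)$ satisfies*
$$|\hat S_c(v)-S(v)|\le\Delta_s:=2\ell^4\sqrt s.$$

**Lemma 5 (Exact solution by screening).** *On $\mathcal E$, a maximizer of $S$ over $\Theta(c,\ell)$ can be found in $(n+L^d)\theta^{-O(1)}$ operations.*

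### D. The number of near-optimal solutions

Let $M_s$ be the largest size of a subset of
$$\Big\{v\in V:\ S(v)\ge\max_VS-\ell^5\sqrt s\Big\}$$
in which every two points satisfy $\rho>s/2$. We bound $M_s$ through the one-sided distance
$$D(v,v')=f_v(v'-v),\qquad f_v(u)=\sum_i\pi_i(v)\big(1-e^{-|a_i^\top u|}\big).$$
Each $f_v$ is even and subadditive. Since $\pi_i(v)e^{-|a_i^\top(v'-v)|}\le\pi_i(v')$, the identity $1-e^{-x-y}=(1-e^{-x})+e^{-x}(1-e^{-y})$ gives
$$D(v,v'')\le D(v,v')+D(v',v''). \tag{3}$$

The distance $D$ can be very asymmetric, because $v'$ may cut through a dense cluster that $v$ avoids. It becomes almost symmetric once $V$ is split into a few classes.

**Lemma 6 (Symmetrization).** *For every $T>0$, the set $V$ has a partition into at most $\ell$ classes such that, within each class, $D(v,v')\le T$ implies $D(v',v)\le2\ell^2T$.*

The next lemma bounds the chance that a neighborhood is nearly optimal by the chance that a slightly larger one is optimal.

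**Lemma 7 (Isolation).** *Fix $U\subseteq V$, $c\in U$, $s\ge1$ and $R\ge\ell^{12}s$. Let $\hat v$ be the first maximizer of $S$ over $U$ in a fixed order. Up to a negligible additive term,*
$$\Pr\big[\exists v\in U:\ D(c,v)\le2R,\ S(v)\ge S(\hat v)-\ell^5\sqrt s\,\big]\le6\Pr[D(c,\hat v)\le32R].$$

**Theorem 8.** *For every $s\ge1$, we have $\mathbb EM_s\le\Gamma^{O(1)}$.*

This bound contains no polynomial factor in $1/\sigma$, which is what makes the running time additive.

## IV. The Algorithm

### A. Procedure

Compute $\tilde\mu$ and set $\mathcal X=K$. Let $s_0$ be the least number of the form $2^j\ell$, $j\ge0$, that is at least $2n$. For $s=s_0,s_0/2,\dots,\ell$, perform the following round.

1. **Cover.** Start with $\mathcal C=\emptyset$. While some $x\in\mathcal X$ lies outside $\bigcup_{c\in\mathcal C}\Theta(c,s)$, add to $\mathcal C$ a point of $K$ within $\ell_\infty$-distance $\eta$ of such an $x$.
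2. **Estimate.** Find a number $E$ with
$$0\le\sup\{\hat S_c(v):c\in\mathcal C,\ v\in\Theta(c,s)\}-E\le1.$$
3. **Discard.** Replace $\mathcal X$ by $\bigcup_{c\in\mathcal C}\{v\in\Theta(c,s):\hat S_c(v)\ge E-2\Delta_s\}$.

After the last round, apply Lemma 5 to every $c\in\mathcal C$ and return the best solution.

### B. Computational complexity

We implement Cover and Estimate cube by cube with Renegar's theorem [5]. It decides whether a Boolean combination of $k$ polynomial inequalities of degree at most $\ell$ in $d$ real variables is satisfiable, using $(k\ell)^{O(d)}$ arithmetic operations and evaluations of the Boolean formula.

**Theorem 9 (Upper bound).** *For every fixed $d\ge2$, there is a deterministic algorithm that stops after*
$$(n+\sigma^{-d})\,\Gamma^{O(1)}=(n+\sigma^{-d})^{1+o(1)}$$
*operations and has the following guarantee. For every choice of unperturbed points and labels, it returns a halfspace with the minimum number of training errors with probability at least $1-1/\Gamma$ over the perturbation.*

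By conditioning, the theorem also covers i.i.d. samples from any labeled distribution on the unit ball after Gaussian noise is added to the features.

### C. Relation with existing approaches

Exact methods for this problem either enumerate a worst-case number of dichotomies [2], [6] or use branch and bound without a better running-time guarantee [7]. Matheny and Phillips [8] achieve additive error $\varepsilon n$ in time $O(n+\varepsilon^{-d}\log^4(1/\varepsilon))$, which gives no saving when exactness is required. Theorem 9 has a similar form, but the noise level replaces the error tolerance and the output is exact. Chandrasekaran et al. [9] study smoothed agnostic learning in high dimension. They compete with a smoothed optimum up to an additive error and do not compute the empirical minimizer.

Fixing the samples whose status is constant on a region built from a reference solution is the safe sample screening technique of Ogawa et al. [10]. We use it in Lemma 5. In their convex setting, one region is known to contain the optimum. Here the number of regions must be controlled.

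Grill, Valko and Munos [11] control an analogous count for Brownian motion on an interval, using Brownian meanders. Lemma 7 is closer in spirit to the winner-gap bounds of Beier and Vöcking [12].

We also use several standard devices: nonuniform Fourier transforms [13] in Lemma 1, iterative rescaling as in outlier removal [14] in Lemma 3, group testing by primes and bits [15] in Lemma 5, barycentric spanners [16] in Lemma 7, and region growing [17] in Theorem 8.

## V. Lower Bound

The *3-uniform hyperclique hypothesis* [18] states the following for every $d\ge4$ and $\varepsilon>0$. No algorithm running in time $O(m^{d-\varepsilon})$ decides whether a 3-uniform hypergraph on $m$ vertices has $d$ vertices all of whose triples are edges. We assume it for bounded-error algorithms in our machine model, with uniform and Gaussian random draws allowed.

**Theorem 10 (Lower bound).** *Let $6\le p<d$ and $\varepsilon>0$. Under this hypothesis, no algorithm running in time $O(\sigma^{-d+\varepsilon})$ solves, with probability $0.9$, every smoothed instance with $n=\Theta(\sigma^{-p})$.*

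The hard instances also remain hard under any smaller noise, since the adversary can add the missing noise to the unperturbed points. Thus, for $d\ge7$, almost linear time is possible when $\sigma\ge n^{-1/d}$, and the hypothesis rules it out when $\sigma\le n^{-1/d-\varepsilon}$.

## VI. Conclusion

In fixed dimension, exact 0–1 loss minimization on perturbed data takes time $(n+\sigma^{-d})^{1+o(1)}$, and the exponent of $1/\sigma$ is conditionally optimal for $d\ge7$. The result is asymptotic, and its subpolynomial factor is large. The algorithm is correct with high probability but does not certify optimality. The precise exponent for $n\ll\sigma^{-6}$ remains open, as does a matching lower bound for $d\le6$.

## Appendix: Proofs

We use two elementary facts.

**(F1)** By Chernoff's bound, a sum of independent $[0,1]$-valued variables with mean $m$ lies in $[m/2-\ell,\,2m+\ell]$ except with probability $2e^{-\ell}$. This remains negligible after a union bound over $N^{O(1)}$ events.

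**(F2)** Let $q_i$ be the density of $t_i$. Call $i$ *typical at $v$* if $|a_i^\top v-\bar t_i|\le\ell^2/2$. In that case the ratio $q_i(a_i^\top v+x)/q_i(a_i^\top v)$ is at most $e^{|x|/2}$ for all $x$, and at least $e^{-2}$ for $|x|\le2$. Hence
$$\pi_i(v)/C\le q_i(a_i^\top v+x)\le C\pi_i(v)\qquad(|x|\le2).$$
If $i$ is not typical, then $\pi_i(v)$ and these density values are negligible.

### Proof of Lemma 1

All arguments satisfy $|r_i(v)|\le2A$. We first approximate $F$ on this range, with negligible error, by
$$\sum_{|j|\le L}c_je^{\mathrm i\pi jx/(4A)},\qquad |c_j|\le1.$$
For $\Phi$, convolve $\kappa$ with the $8A$-periodic function equal to $\mathbf 1\{x>0\}$ on $(-4A,4A]$. The Fourier transform of $\kappa$ is
$$\hat\kappa(\omega)=\Pr[|\beta\omega+\gamma|\le2\ell], \tag{4}$$
so frequencies above $2\omega_0$ may be dropped. For $\Lambda$, periodize and use $\hat\Lambda(\omega)=2e^{-\omega^2/2}/(1+\omega^2)$, again dropping frequencies above $2\omega_0$. Power series give each coefficient to negligible error in $\ell^{O(1)}$ operations.

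On a cube, each phase varies by at most $1$. The Taylor polynomial of degree $\ell$ at $v_Q$ therefore has negligible error.

Write $a_i=A(\xi_i,1)$, $p_i=(\xi_i,-t_i/A)\in[-1,1]^d$ and $\nu(\omega)=\sum_iz_ie^{\mathrm i\omega^\top p_i}$. The value at a grid point $(w,b)$ is
$$\sum_jc_je^{\mathrm i\pi jb/4}\,\nu\big(\tfrac{\pi j}4(w,1)\big). \tag{5}$$
A derivative of order $k$, multiplied by $L^{-k}$, has the same form with other weights and coefficients of modulus at most $1$. It thus suffices to evaluate $\ell^{O(1)}$ sums of the form (5).

We need $\nu$ at $O(L^d)$ frequencies with $\|\omega\|_\infty\le L$. Round $p_i$ to $p_i'\in L^{-1}\mathbb Z^d$ and $\omega$ to $\omega'\in\frac\pi4\mathbb Z^d$. Then
$$\omega^\top p_i=\omega'^\top p_i'+\omega^\top(p_i-p_i')+(\omega-\omega')^\top p_i'.$$
The last two terms are $O(1)$. Expanding their exponential to degree $\ell$ gives, with negligible error, $\ell^{O(1)}$ products of a function of $\omega$ and a function of $i$. Each product is handled by one FFT of size $(8L)^d$. Finally, for each $w$, one FFT of size $8L$ evaluates (5) for all $b$. ∎

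### Proof of Lemma 2

The bound on $t_i$ is a Gaussian tail bound. Replacing $v$ by $\tilde v$ changes each $r_i$ by at most $\zeta=2A\eta\le2\ell^2N^{-3}$. Consequently, rounding the arguments changes $g$, $\hat g$ and $\rho$ by $O(n\zeta)=o(1)$. Since $|\kappa|\le\ell^2/\theta$, it also changes $\mu$ by $o(1)$.

Part 1 follows from (F1) on $V\times V$. For part 2, enlarge the threshold by $3\zeta$ and work on $V\times V$. By (F2) the count has mean at most $Cg+1$, so (F1) applies. For part 4, apply (F1) to $\#\{i:|r_i(\tilde v)|\le\zeta\}$, whose mean is at most $1$.

For part 3, put $\psi(x)=\mathbf 1\{x>0\}-\Phi(x)$. We have $\|\kappa\|_1\le2\ell$, so $|\psi|\le3\ell$. The $L^1$ mass of $\kappa$ outside $[-\theta,\theta]$ is negligible, and so is $1-\hat\kappa(0)$. Hence $\psi(x)$ is negligible for $|x|\ge\theta$.

Let $q$ be the $\mathcal N(0,\ell^2)$ density. Fourier inversion and (4) show that $\|q-\kappa*q\|_\infty$ is negligible. Both functions have negligible $L^1$ mass outside $[-2\ell^2,2\ell^2]$. Therefore
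$$\mathbb E\psi(r_i(v))=\int_{-\infty}^{a_i^\top v-\bar t_i}(q-\kappa*q)$$
is negligible.

Fix $v,v'\in V$, and let $\delta_i=|a_i^\top(v-v')|$ and $X_i=\psi(r_i(v))-\psi(r_i(v'))$. Up to negligible terms, (F2) gives the following bounds.

- If $\delta_i\ge\theta$, then $X_i$ matters only when one of the residuals lies in $[-\theta,\theta]$. Thus $\mathbb EX_i^2\le C\ell^2\theta(\pi_i(v)+\pi_i(v'))$.
- If $\delta_i<\theta$, then $X_i$ matters only when $|r_i(v)|\le2\theta$, and $|X_i|\le\mathbf 1\{|r_i(v)|\le\delta_i\}+\ell^2\delta_i/\theta$. Thus $\mathbb EX_i^2\le C\ell^4\pi_i(v)\delta_i$.

The total variance is at most $C\ell^4\rho(v,v')+1$. Bernstein's inequality gives $|Z(v)-Z(v')|\le C(\ell^{5/2}\sqrt{\rho(v,v')}+\ell^2)$ except with probability $2e^{-\ell}$. A union bound, part 4 and the rounding estimates extend this to part 3. ∎

### Proof of Lemma 3

Put $b_i=a_i/\theta$ and $m_i=p_i\theta/s$. Append the $d$ vectors $e_k/(16d)$, each with weight $8$. Every $u$ that we must enclose then satisfies
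$$\sum_im_i\min\{|b_i^\top u|,1\}\le2. \tag{6}$$

Let $G(x)=2\sqrt x$ for $x\le1$ and $G(x)=2+\log x$ for $x>1$. This function is concave, satisfies $\log x\le G(x)\le2\sqrt x$, and has $xG'(x)=\min\{\sqrt x,1\}\le G(x)$. For an invertible matrix $B$, write $z_i=B^\top b_i$ and define
$$\Psi(B)=\sum_im_iG(\|z_i\|^2),\qquad H(B)=\sum_im_iG'(\|z_i\|^2)z_iz_i^\top.$$

Start from $B=\eta I$, for which $\Psi\le1$. While some unit vector $x$ has $x^\top H(B)x\le2$, replace $B$ by $B(I+xx^\top)$. Symmetric Gaussian elimination finds such an $x$ or shows that none exists.

A step doubles $\det B$ and adds $3(x^\top z_i)^2$ to $\|z_i\|^2$. By concavity, it increases $\Psi$ by at most $6$. After $T$ steps, the appended vectors and Hadamard's inequality give
$$1+6T\ge\Psi\ge16\log\det B-O(1)=16T\log2-O(\log N).$$
Since $16\log2>6$, the process stops after $O(\log N)$ steps, with $\Psi=O(\log N)$.

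Take $P=B[-1,1]^d$. If $u=\alpha Bx$ with $\|x\|=1$ and $\alpha\ge1$, then
$$\min\{|b_i^\top u|,1\}\ge\min\{\|z_i\|,1\}\frac{(z_i^\top x)^2}{\|z_i\|^2}.$$
The sum in (6) is then at least $x^\top H(B)x>2$. Hence $P$ contains all the required $u$. Finally, $\max_{u\in P}|b_i^\top u|\le\sqrt d\|z_i\|$, so the sum in the statement is at most $s\sqrt d\,\Psi$. ∎

### Proof of Lemma 4

Let $m_W(v)=\sum_{i\in W}\hat\pi_i(v)$. For $v\in Q$, this is within a factor $5$ of $m(Q)$, up to a negligible term. By (2), $\theta m_W(c)\le\ell s$.

Suppose $\rho(c,v)\le s$. Then $\hat g(c,v)$ and $\hat g(v,c)$ are at most $4s$, so $v\in\Pi$. Splitting $W$ according to whether $|a_i^\top(v-c)|\ge\theta$ gives
$$\theta m_W(v)\le\hat g(v,c)+e^\theta\theta m_W(c)\le3\ell s.$$
The cube containing $v$ is therefore retained.

Conversely, let $v\in\Theta(c,s)$. By (2), $\hat g(c,v)\le\ell s$. Narrow samples have $\hat\pi_i(v)\le e^\theta\hat\pi_i(c)$, so
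$$\hat g(v,c)\le e^\theta\ell s+\theta m_W(v)=O(\ell s).$$
Part 1 of Lemma 2 now gives $\rho(c,v)+1\le\ell^2s$. Since $S(v)-\hat S_c(v)$ differs negligibly from $Z(v)-Z(c)$, part 3 finishes the proof. ∎

### Proof of Lemma 5

*Narrow samples.* If $|r_i(c)|>\lambda_i$, the sign of $r_i$ is constant on $\Pi$. We sum these contributions once. Every other narrow sample satisfies $|r_i(c)|\le|a_i^\top(v'-c)|\le\theta$ at one of the $O(1)$ vertices $v'$ of $\Pi$. By (2) and Lemma 2, there are $O(\ell^2)$ such samples.

*Wide samples.* For every retained cube we list $W_Q=\{i\in W:|r_i(v_Q)|\le1\}$. Give sample $i$ the weight $\Lambda(r_i(v_Q))$. Members of $W_Q$ have weight above $1/9$, and $W$ has total weight at most $k=17\ell^2/\theta$.

Two distinct indices are congruent modulo at most $\log_2n$ primes. Fix $i\in W_Q$ and average over the first $\lceil20k\log_2(2n)\rceil$ primes. For one of them, the other members of $W$ in the residue class of $i$ have total weight at most $1/20$. If we split that class by any binary digit of the index, the half containing $i$ is heavier by at least $1/9-1/20$. Comparing the halves thus reveals every digit of $i$.

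Lemma 1 computes all these weights for all cubes in $\theta^{-O(1)}$ calls. For each cube, we decode one candidate from each residue class and test it directly. This yields $W_Q$, and $|W_Q|\le9k$.

*Enumeration.* Samples in $W\setminus W_Q$ have constant sign on $Q$. Their total contribution is the integer nearest to
$$\sum_{i\in W}y_i\Phi(r_i(v_Q))-\sum_{i\in W_Q}y_i\Phi(r_i(v_Q)).$$
One more table gives the first sum. The second is evaluated directly, using a power series for $\Phi$ on $[-\theta,\theta]$.

Only $\theta^{-O(1)}$ samples now remain unscreened on $\Pi\cap Q$. Enumerating all faces of their arrangement maximizes $S$ there in $\theta^{-O(1)}$ operations. We do this for each retained cube. ∎

### Proof of Lemma 6

Draw an arc from $v$ to $v'$ when $D(v,v')\le T$ and $D(v',v)>2\ell^2T$. We claim that no directed walk has $\ell$ arcs.

Suppose $v_0,\dots,v_\ell$ is such a walk, and let $u_j=v_j-v_{j-1}$. Then $f_{v_j}(u_j)>2\ell^2T$. For $k>j$, subadditivity and (3) give
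$$f_{v_j}(u_k)\le D(v_j,v_k)+D(v_j,v_{k-1})\le2\ell T.$$

The $2^\ell$ subset sums of the $u_j$ lie in $\eta\mathbb Z^d\cap[-2\ell,2\ell]^d$, which has $N^{O(1)}<2^\ell$ points. Two of them coincide. Let $j$ be the first index at which the two subsets differ. Then $u_j$ is a combination of later vectors with coefficients in $\{0,\pm1\}$. This gives $f_{v_j}(u_j)\le2\ell^2T$, a contradiction.

Now classify each point by the length of the longest walk starting there. There are at most $\ell$ classes, and no arc joins two points of the same class. ∎

### Proof of Lemma 7

*Windows.* Choose $u_1,\dots,u_d$ of maximum absolute determinant in $\{u\in[-2,2]^d:f_c(u)\le32R\}$, a compact neighborhood of the origin. By Cramer's rule, every member of this set equals $\sum_k\alpha_ku_k$ with $|\alpha_k|\le1$. Put $h_i=\min\{1,\sum_k|a_i^\top u_k|\}$. From $1-e^{-x}\le\min\{1,x\}\le2(1-e^{-x})$, we get
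$$\sum_i\pi_i(c)h_i\le64dR. \tag{7}$$

*A coupling.* Let $\Delta=\ell^5\sqrt s$ and $\varepsilon=\Delta/R\le\ell^{-7}$. Modify each sample that is typical at $c$, independently, as follows. If $z_i:=y_i(t_i-a_i^\top c)$ lies in $(0,h_i)$, reflect $t_i$ about $a_i^\top c$ with probability $\varepsilon\pi_i(c)/q_i(t_i)$. This probability is at most $C\varepsilon$ by (F2). Let $t'$ be the new thresholds and $S'$ their score.

A reflection raises the score by $1$ where $|a_i^\top(v-c)|<z_i$, and leaves it unchanged where $|a_i^\top(v-c)|>z_i$. Almost surely, for all $v\in V$,
$$S'(v)=S(v)+\#\{\text{reflections}\}-Y(v),$$
where $Y(v)$ counts the reflected samples with $z_i\le|a_i^\top(v-c)|$. This is a sum of independent indicators, and
$$\mathbb EY(v)=\varepsilon\sum_{i\text{ typical}}\pi_i(c)\min\{h_i,|a_i^\top(v-c)|\}.$$

If $D(c,v)\le2R$, this mean is at most $4\Delta$. If $D(c,v')>32R$, shrink $v'-c$ to a vector $u$ with $f_c(u)=32R$. Then $\min\{1,|a_i^\top u|\}\le\min\{h_i,|a_i^\top(v'-c)|\}$. Atypical samples contribute negligibly to $f_c(u)$, so $\mathbb EY(v')\ge31\Delta$.

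By (F1), except with negligible probability, all such pairs satisfy
$$Y(v')-Y(v)\ge7\Delta-2\ell>\Delta.$$
When this holds, the event on the left side of the lemma forces $D(c,\hat v(t'))\le32R$.

*Change of measure.* The likelihood ratio of $t'$ to $t$ is $\mathcal L=\prod_i(1+\chi_i)$, with independent factors. The density changes by $\pm\varepsilon\pi_i(c)$ on two intervals of length $h_i$. By (F2),
$$\mathbb E\chi_i=0,\qquad|\chi_i|\le C\varepsilon,\qquad\mathbb E\chi_i^2\le C\varepsilon^2\pi_i(c)h_i.$$
Since $\ell|\chi_i|\le1$, we have $(1+\chi_i)^\ell\le1+\ell\chi_i+\ell^2\chi_i^2$. Together with (7), this gives
$$\mathbb E\mathcal L^\ell\le\exp(C\ell^2\Delta^2/R)\le e^C.$$
For every measurable set $\mathcal B$, Hölder's inequality yields
$$\Pr[t'\in\mathcal B]\le2\Pr[t\in\mathcal B]^{1-1/\ell}\le2e\big(\Pr[t\in\mathcal B]+e^{-\ell}\big).$$
Take $\mathcal B=\{D(c,\hat v)\le32R\}$. ∎

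### Proof of Theorem 8

By (3), $D^\pm(v,v')=D(v,v')+D(v',v)$ is a pseudometric on $V$. Denote its closed balls by $B(v,R)$. Put $R_j=\ell^{12+3j}s$ and $G=|V|^{1/J}=\Gamma^{O(1)}$.

*Clusters.* Ball sizes lie between $1$ and $|V|$. Hence every $v$ has an index $0\le j<J$ with
$$|B(v,R_{j+1})|\le G\,|B(v,R_j)|. \tag{8}$$
Group the points by the least such index, and split group $j$ by Lemma 6 with $T=32R_j$. This gives at most $J\ell$ classes.

In a class $U$ with index $j$, choose a maximal set of *centers* at pairwise $D^\pm$-distance above $2R_j$. The *clusters* $U\cap B(c,2R_j)$ around these centers cover $U$. None of these choices depends on the realized thresholds.

*Few clusters are nearly optimal.* Fix $v\in U$ and consider the centers $c$ of $U$ with $D(c,v)\le32R_j$. By Lemma 6, each satisfies $D^\pm(c,v)\le96\ell^2R_j$. Let $c_0$ be the one whose ball $B(c_0,R_j)$ has the fewest points. The balls $B(c,R_j)$ are disjoint and lie in $B(c_0,193\ell^2R_j)\subseteq B(c_0,R_{j+1})$. By (8), there are at most $G$ of them.

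Apply this with $v=\hat v$ and sum Lemma 7 over all centers and classes. The expected number of clusters containing a point with $S\ge\max_VS-\ell^5\sqrt s$ is at most $6J\ell G+1$.

*Each cluster contributes few points.* For a cluster with center $c$, take $u_k$ and $h_i$ from the proof of Lemma 7, with $R=R_j$. Its points have the form $c+\sum_k\alpha_ku_k$ with $\alpha\in[-1,1]^d$. Divide this coefficient cube into $O(\theta^{-d})$ boxes of side at most $\theta$.

Two points $v,v'$ of the cluster in the same box satisfy $\min\{|a_i^\top(v-v')|,\theta\}\le\theta h_i$. Also,
$$\pi_i(v)\le\pi_i(c)+\pi_i(v)\big(1-e^{-|a_i^\top(v-c)|}\big).$$
Using (7) and $\theta R_j\le s/\ell$, we obtain
$$g(v,v')\le\theta\Big(\sum_i\pi_i(c)h_i+D(v,c)\Big)\le C\theta R_j\le s/4.$$
The same holds with $v$ and $v'$ exchanged, so $\rho(v,v')\le s/2$. Each box therefore contributes at most one point to $M_s$, and $\mathbb EM_s=O(\theta^{-d}J\ell G)=\Gamma^{O(1)}$. ∎

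### Proof of Theorem 9

Assume $\mathcal E$.

*Correctness.* Suppose $\mathcal X$ contains every maximizer at the start of a round. After Cover, Lemma 4 gives
$$S^*-\Delta_s-1\le E\le S^*+\Delta_s.$$
Every maximizer has a prediction of at least $S^*-\Delta_s\ge E-2\Delta_s$, so it survives Discard. By induction, the last regions contain all maximizers, and Lemma 5 returns one. Moreover, every point that survives round $s$ satisfies
$$S(v)\ge E-3\Delta_s\ge S^*-4\Delta_s-1. \tag{9}$$

*The number of reference solutions.* One suffices in the first round, because $\rho\le2n$. In a later round, let $x^1,x^2,\dots$ be the uncovered points that produce $c^1,c^2,\dots$. For $j<k$, Lemma 4 gives $\rho(c^j,x^k)>s$. The rounding estimate in the proof of Lemma 2 then gives $\rho(\tilde x^j,\tilde x^k)>s/2$.

By (9) for round $2s$ and part 4 of Lemma 2, each $\tilde x^j$ has score at least $S^*-\ell^5\sqrt s$. Thus $|\mathcal C|\le M_s$. There are $O(\log N)$ rounds. By Theorem 8 and Markov's inequality, all of them have $|\mathcal C|\le M$, for some $M=\Gamma^{O(1)}$, except with probability $\theta$.

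*Cost.* Evaluating $S(c)$ and constructing its region takes $(n+L^d)\ell^{O(1)}$ operations. On each cube, the sets examined by Cover and Estimate are Boolean combinations of $O(M)$ polynomial inequalities of degree at most $\ell$. Renegar's procedure tests each for emptiness in $(M\ell)^{O(1)}$ operations. Bisection with $O(\log N)$ tests locates a point to precision $\eta$, or the supremum to precision $1$.

Including Lemma 5, the total cost is
$$(n+L^d)(M/\theta)^{O(1)}=(n+\sigma^{-d})\Gamma^{O(1)}.$$
We stop the algorithm if it exceeds this budget. Over the $2d$ problems of the form (1), the failure probability is at most $2d\theta$ plus a negligible term, which is below $1/\Gamma$. ∎

### Proof of Theorem 10

*A bump made of steps.* Let $\phi(x)=\sum_{k=1}^6c_k\mathbf 1\{x>\tau_k\}$, where
$$\tau=(-5,-3,-1,1,3,5),\qquad c=\big(\tfrac16,-\tfrac56,\tfrac53,-\tfrac53,\tfrac56,-\tfrac16\big).$$
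This function vanishes outside $[-5,5]$, equals $1$ on $(-1,1)$, and satisfies $|\phi|\le1$. Direct computation gives $\int x^j\phi(x)\,dx=0$ for $j=0,1,2$.

Let $\alpha$ be a random point of the standard triangle in $\mathbb R^3$, with density proportional to $(\alpha_1\alpha_2\alpha_3)^4$. It can be sampled from the order statistics of 14 uniform variables. Define $B(z)=\mathbb E\phi(\alpha^\top z)$. Then $|B|\le1$, and $B(x\mathbf 1)=1$ for $|x|<1$.

We claim that $|B(z)|\le C\|z\|^{-4}$. Let $z^\perp$ be the component of $z$ orthogonal to $\mathbf 1$. If $B(z)\ne0$, some point of the triangle has $|\alpha^\top z|\le5$. For large $\|z\|$, this forces $\|z^\perp\|\ge\|z\|/C$. The density of $\alpha$, extended by zero to its plane, is three times continuously differentiable. Hence the density of $\alpha^\top z$ has third derivative $O(\|z^\perp\|^{-4})$. Expanding it to second order at $0$ and using the vanishing moments proves the claim.

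*Encoding the hypergraph.* By taking $d$ copies of the vertex set, we may assume that the hypergraph is $d$-partite with parts $\{1,\dots,m\}$. An edge is a pair $(I,e)$, where $I$ is a triple of parts and $e\in\{1,\dots,m\}^I$. Let $E=O(m^3)$ be the number of edges, which we may assume is positive. Put $k_0=\binom d3$ and
$$F(z)=\sum_{(I,e)}B(z_I-Te),\qquad z\in\mathbb R^d.$$

Round $z/T$ coordinatewise to an integer vector $e^0$. By the decay bound, the terms with $e\ne e^0_I$ have total absolute value $O(T^{-4})$. Choose a constant $T\ge5$ that makes this at most $0.1$. Then $|F|\le k_0+0.1$ everywhere, and there are two cases.

- If there is no clique, then $|F|\le k_0-0.9$ everywhere.
- If $e^*$ is a clique, then $F(Te^*+x\mathbf 1)\ge k_0-0.1$ for $|x|<1$.

*The sample.* Fix affinely independent points $\xi_1,\dots,\xi_d\in\mathbb R^{d-1}$ of norm at most $1/2$. Independently draw a uniform edge $(I,e)$, a point $\alpha$, and an index $k$ with probability $3|c_k|/16$. Set
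$$\bar x=\Big(\sum_{j\in I}\alpha_j\xi_j,\ \frac{T\alpha^\top e+\tau_k}{4Tm}\Big),\qquad y=\operatorname{sign}c_k.$$
Then $\|\bar x\|\le1/\sqrt2$. Let $x\sim\mathcal N(\bar x,\sigma^2I)$, and define the population score
$$\mathcal S(H)=\tfrac{16}3E\cdot\mathbb E[y\mathbf 1\{x\in H\}].$$
For $H=\{(\xi,t):t<w^\top\xi+b\}$, put $z_j=4Tm(w^\top\xi_j+b)$. This is a bijection between pairs $(w,b)$ and vectors $z$, and
$$\mathcal S(H)=\mathbb EF\Big(z+4Tm\sigma\sqrt{1+\|w\|^2}\,\gamma\mathbf 1\Big).$$
The label has mean zero and is independent of the first $d-1$ coordinates. Thus oppositely oriented halfspaces have the negatives of these scores, and vertical halfspaces have score zero.

If there is no clique, it follows that $\mathcal S(H)\le k_0-0.9$ for every $H$. If $e^*$ is a clique, the halfspace with $z=Te^*$ has $\|w\|=O(1)$. Taking $\sigma=c_0/m$ for a small constant $c_0$ gives it score at least $k_0-0.2$.

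*The reduction.* Draw $n=\lceil Cm^p\rceil$ independent samples. By the VC inequality, with probability $0.99$ the equally normalized empirical scores of all halfspaces are within $O(E/\sqrt n)\le0.1$ of $\mathcal S$. Comparing the best empirical score with $k_0-0.5$ then decides whether a clique exists.

Conditional on the unperturbed points and labels, this sample is a smoothed instance. The assumed algorithm would therefore solve the hyperclique problem with probability at least $0.89$ in time $O(m^p+m^{d-\varepsilon})$, contradicting the hypothesis. ∎
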